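# Exact Minimax Risk for Distributed Distribution Estimation under $\ell^p$-Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Each of $m$ terminals holds $n$ samples from a distribution on $k$ symbols and sends $l$ bits to a decoder. Yuan, Guo and Huang found the minimax $\ell^p$ risk of this problem up to logarithmic factors in most regimes. We find it up to a factor $1+o(1)$, for every $p\ge1$, when $n\to\infty$, $l/\log(nk)\to\infty$ and $m$ is at least a fixed power of $nk$. The answer is a max–min formula in the distortion–rate function of the Poisson law. For $n\ll k$ and $p\le2$, the leading constant is a staircase with infinitely many jumps. At the first jump, the uniform distribution is not least favorable for the squared loss. For $p>2$ and $n\gg k\log k$, we obtain the exact number of bits at which the communication constraint stops affecting the risk.

## I. Introduction

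In federated learning, each device holds many samples but uploads only a short message. Estimating a discrete distribution is the basic test case for how much accuracy this costs.

For one sample per terminal, the optimal rates were studied in [3], [4], and for general $\ell^p$ losses in [5], [6]. Acharya et al. [2] treated $n>1$ samples under the $\ell^1$ loss. Yuan, Guo and Huang [1] treated all $\ell^p$ losses, designed adaptive refinement protocols, and identified an elbow at $p=2$. The bounds in [1], [2] have unspecified constants, and for $k/2^l\le n<k\log k$ they are separated by powers of $\log k$. They therefore leave open how much the protocols can be improved.

We answer this question for messages longer than logarithmic and for polynomially many terminals.

- We prove a lower bound for all sequentially interactive protocols, and construct a two-round protocol that matches it up to a factor $1+o(1)$.
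- For $1\le p\le2$, we evaluate the risk in closed form. When $n\ll k$, a terminal should report symbols that it has seen $j$ times, where $j=\lfloor\log(k/l)/\log(k/n)\rfloor$. The squared risk is then inversely proportional to $j$.
- For $p>2$, we evaluate the risk both for $n\gg k\log k$ and for $k\gg n/\log n$. In the latter case the constant diverges as $p\downarrow2$, which quantifies the elbow.

Several ingredients are borrowed. Fisher information under a rate constraint goes back to [8], [9], and its use with finite messages to [4]. Refining a rough estimate is the approach of [7], [1]. We also use channel simulation by rejection sampling [10], randomized debiasing in the spirit of [11], threshold descriptions at low rate [12], and the one-step and Bernstein–von Mises arguments of asymptotic statistics [13]. The main difficulty is that a terminal encodes a single count vector, possibly at a polynomially small rate per coordinate, under a hard length limit. Discarding the rare overlong descriptions would bias the estimate. We remove this bias exactly by a randomized dyadic splitting of the alphabet.

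Section II formulates the problem and Section III states the results. Section IV gives the protocol, Section V the lower bound, and Section VI the closed forms. Section VII discusses limitations.

## II. Problem Formulation

We use the model of [1]. The unknown distribution $\theta$ lies in the simplex $\Delta_k$, $k\ge2$. Terminal $i$ sees $n$ i.i.d. samples from $\theta$, the common randomness and the earlier messages, and sends $B_i\in\{0,1\}^l$. The decoder outputs a subprobability vector $\hat\theta$. The minimax risk is
$$R=\inf_{\text{protocols}}\ \sup_{\theta\in\Delta_k}\mathbb E\|\hat\theta-\theta\|_p^p .$$

Logarithms are natural. Put $b=l\log 2$, $K=nk$ and $\gamma_p=\mathbb E|Z|^p$ for $Z\sim\mathcal N(0,1)$. The exponent $p\ge1$ is fixed, and $x\sim y$ means $x/y\to1$. The theorems concern any sequence of parameters with
$$n\to\infty,\qquad l/\log K\to\infty,\qquad m\ge K^{C_0},\tag{1}$$
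where $C_0$ is a sufficiently large absolute constant. In proofs, $\epsilon$ and $\delta$ are fixed and sent to zero last. We write $\mathrm{poly}$ for a quantity bounded by $CK^c$, with $c$ absolute and $C$ depending on $p,\epsilon$.

For $N\sim\mathrm{Poi}(\lambda)$, define
$$g(\lambda,r)=\sup_{I(N;U)\le r}\operatorname{Var}\big(\mathbb E[N\mid U]\big),\qquad v(\lambda,r)=\frac{\lambda^2}{g(\lambda,r)},\qquad v(0,r)=0 .$$
Thus $\lambda-g(\lambda,r)$ is the quadratic distortion–rate function of $N$. The quantity $1/v$ is the largest Fisher information about $\lambda$ in a description of rate $r$. Let
$$\Phi(q)=\inf_{r_w\ge0,\ \sum_w r_w\le b}\ \sum_w\left[\frac{(1-q_w)\,v(nq_w,r_w)}{n^2}\right]^{p/2},\qquad \Phi^*=\sup_{q\in\Delta_k}\Phi(q).\tag{2}$$

Let $H(\lambda)$ be the entropy of $\mathrm{Poi}(\lambda)$. The following facts are proved in Appendix A.

**Lemma 1.**

(a) The function $g(\lambda,\cdot)$ is nondecreasing and concave, and $\lambda\min\{1,r/H(\lambda)\}\le g(\lambda,r)\le\lambda$. Also $H(\lambda)\le\min\{1+\log(1+\lambda),\ \lambda\log(e+e/\lambda)\}$.

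(b) $v(\lambda,r)\le\lambda/(1-e^{-2r})\le\lambda+\lambda/(2r)$.

(c) For $t\ge1$, we have $v(\lambda,r/t)\le t\,v(\lambda,r)$ and $v(\lambda,r)\le v(t\lambda,r)\le t^2v(\lambda,r)$.

(d) For integers $t\ge1$, we have $v(t\lambda,tr)\le t\,v(\lambda,r)$.

In particular, if $q_w\ge K^{-4}$ and $r\ge\epsilon bq_w$, then
$$\frac{g(nq_w,r)}{q_w}\ge\min\left\{n,\frac{\epsilon b}{\log(e+eK^4)}\right\}\to\infty.\tag{3}$$

## III. Main Results and Our Methods

### A. The Exact Risk for All $p\ge1$

**Theorem 1.** Under (1),
$$R\sim\gamma_p\,m^{-p/2}\,\Phi^*.$$

*Proof.* The upper bound is Proposition 1 in Section IV, and the lower bound is Proposition 2 in Section V. The protocol learns a rough estimate $q$, divides the budget as in (2), and simulates a nearly optimal Poisson test channel for each symbol. Conversely, every encoder induces such a division of the budget, and the posterior under a local prior is asymptotically Gaussian. ∎

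### B. Closed Forms for $1\le p\le2$

Let $h(x)=(1+x)\log(1+x)-x$.

**Theorem 2.** Assume (1), $k\to\infty$ and $1\le p\le2$. Then
$$R\sim\frac{\gamma_p\,k^{1-p/2}}{(mG)^{p/2}}$$
in each of the following cases.

(a) If $n/k\to\infty$ and $l/k$ is bounded away from zero, then $G=n(1-4^{-l/k})$.

(b) If $l/k\to0$ and $\log(1+k/n)=o(\log(k/l))$, then $G=b\tau^2/\log(k/l)$, where $\tau>0$ solves $\frac nk\,h\!\left(\frac{k\tau}{n}\right)=\log\frac kl$.

(c) If $k/n\to\infty$ and $\log(k/l)/\log(k/n)$ converges to a point of $(j,j+1)$ for an integer $j\ge1$, then
$$G=\frac{j\,l}{\log_2(k/n)}.$$

*Remark 1.* The staircase in (c) has a simple explanation. Pointing to a symbol seen $j$ times costs about $j\log(k/n)$ nats and carries the Fisher information of $j^2$ samples. Larger $j$ is more efficient, but a terminal has only about $k(n/k)^j/j!$ such symbols with which to fill its message.

The next theorem describes the jump from $j=1$ to $j=2$. Its hypotheses can be met with $n=k^{3/4}$, for example.

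**Theorem 3.** Assume (1), $p=2$, $k/n\to\infty$ and $l\sim(n^2/k)\log_2(k/n)$. Then
$$R\sim(2-\sqrt2)\,\frac{k}{mn^2},\qquad\text{whereas}\qquad \frac{\Phi(\mathrm{uniform})}{m}\sim\frac12\cdot\frac{k}{mn^2}.$$

The hard distributions here spread mass $\sqrt2-1$ over the whole alphabet and put the rest on a small fraction of it.

### C. Closed Forms for $p>2$

Define
$$S_p=\sup_q\sum_w\big(q_w(1-q_w)\big)^{p/2},\qquad \kappa_p=\max_{x>0}\frac{h(x)^{1+p/2}}{x^p},$$
where the supremum is over all finitely supported distributions. The constant $\kappa_p$ is finite for $p>2$ and tends to infinity as $p\downarrow2$.

**Theorem 4.** Assume (1), $k\to\infty$ and $p>2$.

(a) If $n/(k\log k)\to\infty$, then
$$R\sim\frac{\gamma_p}{(mn)^{p/2}}\max\left\{S_p,\ \frac{k}{(2b)^{p/2}}\right\}.$$

(b) If $(k\log n)/n\to\infty$ and $(l^{p/2}\log n)/n\to0$, then
$$R\sim\frac{\gamma_p\,\kappa_p}{(mb)^{p/2}\,n^{p/2-1}\,\log(n/l)}.$$

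*Remark 2.* It was observed in [1] that about $k^{2/p}$ bits give the centralized rate. By (a), the centralized risk is attained with its exact constant as soon as $b\ge\frac12(k/S_p)^{2/p}$, and no smaller multiple of $k^{2/p}$ suffices.

### D. Summary

The table compares the results with Theorems 1 and 3 and Lemmas 1 and 2 of [1], whose bounds hold up to constants. Here $0<\alpha<1$, $A_p=(mb)^{-p/2}n^{1-p/2}$, and $\frac{1-\alpha}{1-\beta}$ is not an integer.

| Regime | Lower bound in [1] | Upper bound in [1] | Asymptotic value of $R$ |
|---|---|---|---|
| $p=2$, $n\gg k\log k$, $l=k^\alpha$ | $\frac{k}{mnl}$ | $\frac{k}{mnl}$ | $\frac{k}{2mnb}$ |
| $p=2$, $n=k$, $l=k^\alpha$ | $\frac1{ml\log k}$ | $\frac1{ml}$ | $\frac{(\log\log k)^2}{(1-\alpha)\,mb\log k}$ |
| $p=2$, $n=k^\beta$, $l=k^\alpha$, $\alpha<\beta<1$ | $\frac1{ml\log k}$ | $\frac{\log k}{ml}$ | $\frac{(1-\beta)\log k}{mb\,\lfloor(1-\alpha)/(1-\beta)\rfloor}$ |
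| $p>2$, $k>n$, $l=n^\alpha$, $\alpha<2/p$ | $\frac{A_p}{\log n}$ | $A_p\log^{p/2}k$ | $\frac{\gamma_p\kappa_pA_p}{(1-\alpha)\log n}$ |

## IV. The Protocol for Theorem 1

**Proposition 1.** Under (1), there is a protocol with outputs in $\Delta_k$ whose worst-case risk is at most $(1+o(1))\gamma_pm^{-p/2}\Phi^*$.

Fix $\epsilon\in(0,1/8)$. Since $v(\lambda,r)\ge\lambda$, the uniform distributions on $2$ and on $k$ symbols give
$$(\Phi^*)^{1/p}\ge\tfrac12\,n^{-1/2}\max\{1,k^{1/p-1/2}\}.\tag{4}$$
Call an error *negligible* if its $L^p$ norm is $o\big((\Phi^*)^{1/p}m^{-1/2}\big)$.

### A. The Two-Round Protocol

*1) Rough estimation.* The first $\lceil\epsilon m\rceil$ terminals send one sample each. Let $q$ be the empirical distribution. A symbol is *tiny* if $q_w<K^{-4}$. Among the other symbols, the $k_0=\lceil\sqrt{l/\log K}\rceil$ most probable are *heavy* (all of them, if there are fewer). The rest are *regular*, and they satisfy $q_w\le1/k_0\to0$.

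*2) Test channels.* Take a nearly optimal allocation in (2), multiply it by $1-4\epsilon$, and add $\epsilon bq_w$ to each rate. By Lemma 1(c), the resulting rates satisfy
$$\sum_wr_w\le b':=(1-3\epsilon)b,\qquad \sum_w\left[\frac{(1-q_w)v(nq_w,r_w)}{n^2}\right]^{p/2}\le(1+O(\epsilon))\Phi^*.\tag{5}$$

For regular $w$, put $\lambda_w=nq_w$. Choose a channel from $N\sim\mathrm{Poi}(\lambda_w)$ to $U$ with $I(N;U)\le r_w$, such that $\phi_w(U)=\mathbb E[N\mid U]-\lambda_w$ has variance $g_w\ge(1-\epsilon)g(\lambda_w,r_w)$. By quantizing $\mathbb E[N\mid U]$, we may take $U$ finite-valued. Let $Q_w$ be its law.

Put $L=20\log K$, and call an input *rare* if its Poisson probability is below $e^{-L}$. Modify the channel so that on rare inputs it outputs a fresh sample from $Q_w$. Call the modified channel $W_w$, keeping $\phi_w$ and $Q_w$ unchanged.

*3) The description to be sent.* Each of the remaining $m'$ terminals draws $\nu\sim\mathrm{Poi}(n)$. It keeps its first $\min\{\nu,n\}$ samples and appends $(\nu-n)_+$ artificial samples from $q$. Let $N_w$ be the resulting counts. For regular $w$, let $U_w\sim W_w(\cdot\mid N_w)$ be conditionally independent, and set
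$$\imath_w=\log\frac{W_w(U_w\mid N_w)}{Q_w(U_w)}\le L.$$
The inequality holds because $Q_w(u)\ge e^{-L}W_w(u\mid x)$ for every input $x$.

Order the regular symbols, and place $w$ at the point $\sum_{w'<w}r_{w'}$ of $[0,b')$. A *node* of depth $t\ge0$ is a dyadic subinterval of length $2^{-t}b'$. We write $w\in A$ if $w$ is placed in node $A$. The node *fits* if
$$\sum_{w\in A}\imath_w\le c_*:=(1+\epsilon)b'+2L.$$
Let $E_A$ be the event that $A$ fits and none of its strict ancestors does. Deep nodes contain at most one symbol, so they fit. Hence, for each $w$, exactly one of the events $E_A$ with $w\in A$ occurs.

*4) Encoding.* The terminal first sends the exact counts of the heavy symbols in its original $n$ samples. This takes $o(l)$ bits. Common randomness then selects a node $A$. The root has probability $\pi_A=1-\epsilon$, and each node of depth $t\ge1$ has probability $\pi_A=\epsilon4^{-t}$.

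Consider the subprobability law $P_A(u)=\mathbb P(U_A=u,\ E_A\mid N)$, with total mass $|P_A|$. It satisfies $P_A\le e^{c_*}Q_A$, where $Q_A=\prod_{w\in A}Q_w$. Common randomness supplies $M=\lceil e^{(1-\epsilon)b}\rceil$ independent samples from $Q_A$. The terminal accepts each sample $u$ with probability $e^{-c_*}P_A(u)/Q_A(u)$.

Given that some sample is accepted, the first accepted one has law $P_A/|P_A|$. Since $Me^{-c_*}\to\infty$, some sample is accepted with probability at least
$$1-\exp(-|P_A|Me^{-c_*})\ge(1-\epsilon)|P_A|.$$
Using an additional private coin, the terminal sends the first accepted index with total probability exactly $(1-\epsilon)|P_A|$. Otherwise it sends an erasure. The whole message fits in $l$ bits.

*5) Decoding.* From each message the decoder computes variables $Z_w$ with the joint law of
$$Z_w=\frac{\xi\,\mathbf 1\{w\in A\}\,\mathbf 1_{E_A}}{(1-\epsilon)\pi_A}\,\phi_w(U_w).$$
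Here $\xi\sim\mathrm{Bern}(1-\epsilon)$ and $A$ are independent of each other and of the data and $U$. Consequently, under every $\theta$,
$$\mathbb E_\theta Z_w=\mathbb E_\theta\,\phi_w(U_w)=:\mu_w(\theta_w).$$
This mean depends on $\theta$ only through $\theta_w$, because the same is true of the law of $N_w$.

For regular $w$, the decoder averages $Z_w$ over the $m'$ terminals and sets
$$\tilde\theta_w=q_w+\frac{\bar Z_w-\mu_w(q_w)}{\mu_w'(q_w)}.$$
For heavy $w$, it uses the empirical frequency of the second round. For tiny $w$, it uses $q_w$. Appendix B moves $\tilde\theta$ into $\Delta_k$ at negligible cost.

### B. Error Analysis

**Lemma 2.** Suppose that the samples have law $q$. The following hold uniformly in $q$ and in regular $w$, for each fixed $a\ge2$.

(a) $\mathbb E\phi_w=o(\sqrt{g_w})$, $\ \mathbb E\phi_w^2\le(1+o(1))g_w$, and $\|\phi_w\|_{L^a}=O(K)$.

(b) With $Z_w^0=(1-\epsilon)^{-2}\xi\,\mathbf 1\{A=\text{root}\}\,\phi_w$, we have $\mathbb E|Z_w-Z_w^0|^a=o(\mathbb E|\phi_w|^a)$.

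(c) $\mu_w'(q_w)\sim g_w/q_w$.

*Proof.* Under $q$, the pairs $(N_w,U_w)$ are independent and $N_w\sim\mathrm{Poi}(\lambda_w)$.

(a) Write $P$ for this Poisson law and $y=x-\lambda_w$. Cauchy–Schwarz with the summable weights $(1+y^2)^{-1}$ gives
$$\sum_{x\text{ rare}}(1+y^2)P(x)\le e^{-L/2}\sum_x(1+y^2)\sqrt{P(x)}=O\big(K^{-10}(1+\lambda_w)^{3/2}\big)=o(K^{-8}).$$
By (3), $g_w\ge K^{-4}$. Comparing $W_w$ with the unmodified channel by Cauchy–Schwarz gives the first two claims, and also
$$\mathbb E[\phi_w\cdot(N_w-\lambda_w)]\sim g_w.\tag{6}$$
Jensen's inequality gives $\mathbb E|\phi_w|^a\le2\,\mathbb E|N_w-\lambda_w|^a$.

(b) We have $\mathbb E\imath_w\le r_w$ and $\mathbb Ee^{-\imath_w}\le1$. Since $x^2\le(L+2)(e^{-x}+x-1)$ for $x\le L$, it follows that $\mathbb E\imath_w^2\le2Lr_w$. The function $(e^x-1-x)/x^2$ is increasing, so for $s>0$,
$$\log\mathbb Ee^{s\imath_w/L}\le\frac{r_w}{L}\,(s+s^2e^s).$$

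Consider the depth-$t$ node containing $w$. Its last symbol and $w$ together contribute at most $2L$ to its sum. The rates of its other symbols total at most $2^{-t}b'$. Take $s=\epsilon(t+1)/4$, so that $2^{-t}se^s\le\epsilon/2$. Chernoff's bound gives
$$\mathbb P(\text{this node does not fit}\mid N_w,U_w)\le\omega^{t+1},\qquad \omega=e^{-\epsilon^2b'/(8L)}\to0.$$
For a node $A$ of depth $t\ge1$, the event $E_A$ requires that its parent does not fit. Therefore
$$\mathbb E|Z_w-Z_w^0|^a\le C\,\mathbb E|\phi_w|^a\Big(\omega+\sum_{t\ge1}4^{t(a-1)}\omega^t\Big)=o(\mathbb E|\phi_w|^a).$$

(c) The score for $\theta_w$ is the sum of $(\mathbf 1\{X=w\}-q_w)/(q_w(1-q_w))$ over the retained true samples $X$. Under $q$, the true and artificial samples are exchangeable. Conditioning on $(N_w,\nu)$ gives
$$q_w(1-q_w)\mu_w'(q_w)=\mathbb E\left[\phi_w\cdot\Big(1-\frac{(\nu-n)_+}{\max\{\nu,1\}}\Big)(N_w-\nu q_w)\right].$$
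Since $\nu-N_w$ is independent of $(N_w,U_w)$, (6) shows that $\mathbb E[\phi_w\cdot(N_w-\nu q_w)]\sim(1-q_w)g_w$. In the remaining term, the factor multiplying $\phi_w$ has second moment at most $q_w\mathbb E(\nu-n)^2/n=q_w$. That term is thus $O(\sqrt{g_wq_w})$, which is $o(g_w)$ by (3). ∎

*Proof of Proposition 1.* The event $\|q-\theta\|_\infty\le m^{-1/3}$ fails with probability at most $2ke^{-2\epsilon m^{1/3}}$. The final loss is bounded, so failure is negligible. We work on this event.

Tiny symbols have $\theta_w\le2K^{-4}$. By Rosenthal's inequality, the sum of $|q_w-\theta_w|$ over all symbols with $\theta_w\le2K^{-4}$ has $L^p$ norm $O(kK^{-2}m^{-1/2}+k/m)$. This is negligible by (4).

Now condition on $q$. The $Z_w$ do not distinguish between non-regular symbols, so merge these into one symbol, whose $q$-mass is at least $1/k$. The likelihood ratio of a terminal's merged samples under $\theta$ and $q$ is uniformly $1+O(\mathrm{poly}\cdot m^{-1/3})$. Thus the moment bounds of Lemma 2 also hold under $\theta$. Differentiating the binomial likelihood twice gives $|\mu_w''|\le\mathrm{poly}$ between $q_w$ and $\theta_w$.

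Hence, for non-tiny $w$, the error $\tilde\theta_w-\theta_w$ is an average $\bar Y_w$ of $m'$ i.i.d. centered variables $Y_w$, plus a bias of size $\mathrm{poly}\cdot m^{-2/3}$. The biases are negligible even when summed. By Lemma 2, eventually $\operatorname{Var}Y_w\le\sigma_w^2$, where
$$\sigma_w^2=\begin{cases}(1-\epsilon)^{-3}q_w^2/g_w,&w\text{ regular},\\ q_w(1-q_w)/n+K^{-4},&w\text{ heavy}.\end{cases}$$

Moreover, $\|Y_w\|_{L^{2p+2}}\le\mathrm{poly}\cdot\sigma_w$. So $\sqrt{m'}\,\bar Y_w/\sigma_w$ satisfies Lyapunov's condition, and its $(2p+2)$-th moment is bounded by Rosenthal's inequality. Its subsequential limits are centered Gaussians of variance at most one. Therefore, uniformly,
$$\mathbb E|\bar Y_w|^p\le(\gamma_p+o(1))(\sigma_w^2/m')^{p/2}.$$
By (4) and (5), $\sum_w\sigma_w^p\le(1+O(\epsilon))\Phi^*$. Sum over $w$, apply Appendix B, and let $\epsilon\to0$. ∎

## V. Lower Bound

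**Proposition 2.** Under (1), every protocol has worst-case risk at least $(1-o(1))\gamma_pm^{-p/2}\Phi^*$, even if its output may be any vector in $\mathbb R^k$.

We first show that every encoder divides its budget among the symbols.

**Lemma 3.** Let $T$ be the count vector of $n$ samples from $q$, and let $B$ be an $l$-bit randomized function of the samples. There are $r_w\ge0$ with $\sum_wr_w\le b$ such that
$$\operatorname{Var}\big(\mathbb E[T_w\mid B]\big)\le\Big(1-\frac1{2\sqrt n}\Big)^{-2}g(nq_w,r_w).$$

*Proof.* Let $X_1,X_2,\dots$ be i.i.d. from $q$. Generate $B$ from a uniformly random permutation of $X_1,\dots,X_n$, which preserves the law of $(T,B)$. Let $N$ be the count vector of $X_1,\dots,X_\nu$, for an independent $\nu\sim\mathrm{Poi}(n)$.

The coordinates of $N$ are independent Poisson variables. Hence $r_w=I(N_w;B)$ satisfies $\sum_wr_w\le I(N;B)\le b$. By symmetry,
$$\mathbb E[N_w-nq_w\mid B]=\frac{\mathbb E\min\{\nu,n\}}{n}\,\mathbb E[T_w-nq_w\mid B].$$
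Finally, $\mathbb E\min\{\nu,n\}\ge n-\sqrt n/2$. ∎

*Proof of Proposition 2.*

*1) Choose a local prior.* Mix a nearly maximizing distribution in (2) with the uniform distribution, giving the latter weight $\epsilon$. By Lemma 1(c), the mixture $q$ has $q_w\ge\epsilon/k$ and $\Phi(q)\ge(1-O(\epsilon))\Phi^*$. Let
$$\theta_w(z)\propto q_we^{z_w/\sqrt m},\qquad z\sim\mathcal N(0,K^2I_k).$$
We may condition on the common randomness.

*2) Approximate the posterior.* Let $T^i$ be the count vector of terminal $i$. Define
$$s_i=\mathbb E_q[T^i\mid B_{\le i}]-nq,\qquad V_i=\operatorname{Cov}_q(T^i)-\operatorname{Cov}_q(T^i\mid B_{\le i}),$$
$$J_i=\mathbb E_q[s_is_i^\top\mid B_{<i}]=\mathbb E_q[V_i\mid B_{<i}].$$
Write $\bar V,\bar J$ for the averages over $i$, and put $\Xi=m^{-1/2}\sum_is_i$.

The log-likelihood ratio of message $i$ is the difference between the conditional and unconditional cumulant generating functions of $T^i$ at $z/\sqrt m$. Since $\|T^i\|_2\le n$, the log-likelihood ratio of the transcript is
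$$\langle z,\Xi\rangle-\tfrac12z^\top\bar Vz+O\big(\mathrm{poly}\cdot\|z\|_2^3/\sqrt m\big).\tag{7}$$

The prior gives $\|z\|_2\le K^2$ with probability $1-o(1)$. For such $z$, the conditional law of each message is within total variation $\mathrm{poly}/\sqrt m$ of its law under $q$. The increments $s_i$ and $V_i-J_i$ are therefore bounded by $\mathrm{poly}$, with conditional means of size $\mathrm{poly}/\sqrt m$. Orthogonality of martingale differences and Markov's inequality give an absolute $c\ge0$ such that, with probability $1-o(1)$,
$$\|\Xi\|_2\le K^c,\qquad\|\bar V-\bar J\|\le m^{-1/4}.$$

Let $\Gamma$ be the Gaussian law with covariance $\Sigma=(\bar J+K^{-2}I)^{-1}$ and mean $\Sigma\Xi$. On the above event, $\Gamma$ gives mass $1-o(1)$ to the ball $\|z\|_2\le K^{c+3}$. So does the posterior, with probability $1-o(1)$, because its average is the prior. On this ball, (7) shows that the two densities are proportional up to a factor $1+o(1)$. Hence, with probability $1-o(1)$, the posterior is within total variation $o(1)$ of $\Gamma$.

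*3) Bound the posterior loss.* On the ball,
$$\sqrt m\,(\theta_w(z)-q_w)=q_w(z_w-\langle q,z\rangle)+O(\mathrm{poly}/\sqrt m).$$
By Cauchy–Schwarz, the variance $\varsigma_w^2$ of this linear form under $\Gamma$ satisfies
$$\varsigma_w^2\ge\frac{q_w^2(1-q_w)^2}{\bar J_{ww}+K^{-2}}\ge\frac1{\mathrm{poly}}.\tag{8}$$

For fixed $M$, the function $y\mapsto\mathbb E\min\{|Z-y|^p,M\}$ is minimized at zero. Truncate the loss in coordinate $w$ at $M\varsigma_w^pm^{-p/2}$, apply the total variation bound, and let $M\to\infty$ slowly. With probability $1-o(1)$, every estimate then has posterior loss at least
$$(1-o(1))\,\gamma_p\,m^{-p/2}\sum_w\varsigma_w^p.$$

*4) Apply the budget constraint.* Use Lemma 3 for each terminal given its history, and average using the concavity of $g$. For every transcript there are $\bar r_w$ with $\sum_w\bar r_w\le b$ and
$$\bar J_{ww}\le(1+o(1))\,g(nq_w,\bar r_w).$$
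We also have $\bar J_{ww}\le nq_w(1-q_w)$.

Set $r_w=\bar r_w+\epsilon bq_w$ if $q_w\le\epsilon$, and $r_w=H(nq_w)$ otherwise. Eventually $\sum_wr_w\le(1+2\epsilon)b$. In (8), use the first bound on $\bar J_{ww}$ together with (3) when $q_w\le\epsilon$, and the second bound otherwise. This gives
$$\varsigma_w^2\ge(1-\epsilon-o(1))\,\frac{(1-q_w)\,v(nq_w,r_w)}{n^2}.$$
By Lemma 1(c), $\sum_w\varsigma_w^p\ge(1-O(\epsilon))\Phi(q)$. Let $\epsilon\to0$. ∎

## VI. Evaluation of the Risk

### A. The Poisson Distortion–Rate Function at Low Rate

Let $\psi(y)=\lambda h(y/\lambda)$, the Cramér transform of $N-\lambda$.

**Lemma 4.**

(a) Let $r\to0$, put $d=\log(1/r)$, and suppose $\log(1+1/\lambda)=o(d)$. If $\tau>0$ solves $\psi(\tau)=d$, then $g(\lambda,r)\sim r\tau^2/d$.

(b) Let $\lambda\to0$. Put $\Lambda=\log(1/\lambda)$ and $r^{(j)}=\lambda^j\Lambda/(j-1)!$. For fixed $j\ge1$ and $r^{(j+1)}\le r\le r^{(j)}$,
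$$g(\lambda,r)\sim\frac{jr}{\Lambda}+\frac{\lambda^{j+1}}{j!}.$$

*Proof.* Let $I(N;U)\le r$ and $\phi=\mathbb E[N\mid U]-\lambda$. The variational formula for relative entropy gives $\mathbb E\psi(\phi)\le r$. The ratio $y^2/\psi(y)$ is increasing on $[-\lambda,\infty)$, since $h(x)/x^2=\int_0^1\frac{1-t}{1+tx}\,dt$.

For lower bounds, let $y>0$ and $P=\mathbb P(N\ge\lambda+y)$. The indicator of this event has entropy at most $P\log(e/P)$ and explains variance at least $Py^2$. By concavity,
$$g(\lambda,r)\ge y^2\min\{P,\ r/\log(e/P)\}.\tag{9}$$

(a) Write $\phi=\min\{\phi,\tau\}+(\phi-\tau)_+$. The first term has second moment at most $r\tau^2/d$. With $s=\psi'(\tau)\ge d/\tau$, Jensen's inequality gives
$$\mathbb E(\phi-\tau)_+^2\le s^{-2}\,\mathbb Ee^{s(N-\lambda-\tau)}=s^{-2}e^{-d}\le r\tau^2/d^2.$$
This proves the upper bound.

Since $d\le\tau\log(1+\tau/\lambda)$ and $d\le\tau^2/(2\lambda)$, both $\tau$ and $\tau^2/\lambda$ tend to infinity. Take $y=(1-2\delta)\tau$. By Chebyshev's inequality, the law $\mathrm{Poi}(\lambda+(1-\delta)\tau)$ gives the event $N\ge\lambda+y$ probability $1-o(1)$. Its divergence from $\mathrm{Poi}(\lambda)$ is $\psi((1-\delta)\tau)\le(1-\delta)d$. Data processing gives $\log(1/P)\le(1-\delta+o(1))d$. Thus (9) eventually yields $g\ge y^2r/d$.

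(b) Put $x=\phi+\lambda$. If $x\le j$, monotonicity of the ratio gives $\phi^2\le(1+o(1))j\psi(\phi)/\Lambda$. If $x>j$, then $\phi^2\le jx+x(x-j)$ and $x\le\psi(\phi)/(\Lambda-1)$. The function $x(x-j)_+$ is convex, so
$$\mathbb E\phi^2\le(1+o(1))\frac{jr}{\Lambda}+\mathbb E[N(N-j)_+],\qquad \mathbb E[N(N-j)_+]\sim\frac{\lambda^{j+1}}{j!}.$$
By (9) with $y=j-\lambda$ and $y=j+1-\lambda$, this affine bound is asymptotically attained at $r^{(j)}$ and $r^{(j+1)}$. Concavity covers the interval between them. ∎

The lemma holds along arbitrary sequences, which gives the uniformity used below. Since $\psi$ is convex, multiplying $d$ by $1+o(1)$ multiplies $\tau$ by $1+o(1)$. Also, $v(\lambda,\cdot)^{p/2}$ is convex, so equal rates are optimal in (2) for a distribution that is uniform on its support.

### B. Proof of Theorem 2

Put $\lambda=n/k$ and $\bar r=b/k$. The uniform distribution gives
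$$\Phi^*\ge(1-o(1))\,k^{1-p/2}\big(kg(\lambda,\bar r)\big)^{-p/2}.$$
By Hölder's inequality, a matching upper bound follows if every $q$ admits an allocation with
$$\sum_wv(nq_w,r_w)\le(1+o(1))\,k\,v(\lambda,\bar r).\tag{10}$$

In case (a), $H(\lambda)=\frac12\log(2\pi e\lambda)+o(1)$. The maximum entropy bound for integer variables [14] gives $H(N\mid U)\le\frac12\log\big(2\pi e(\mathbb E\operatorname{Var}(N\mid U)+\frac1{12})\big)$. Together with Lemma 1(b), this shows $g(\lambda,\bar r)\sim\lambda(1-e^{-2\bar r})$. Equal rates and Lemma 1(b) then give (10).

In cases (b) and (c), Lemma 4 gives $kg(\lambda,\bar r)\sim G$. It also gives, uniformly for $u,\rho\in[\delta,1/\delta]$,
$$v(u\lambda,\rho\bar r)\sim v(\lambda,\bar r)\,f(u)^2/\rho.$$
Here $f(u)=u$ in case (c). In case (b), $f(u)=h^{-1}(d/\lambda)/h^{-1}(d/(u\lambda))$ with $d=\log(1/\bar r)$.

In both cases $f$ is positive, increasing and concave, with $f(1)=1$. To check concavity in case (b), note that $h(x)/x=\int_0^1\log(1+tx)\,dt$ is positive and concave. So $x/h(x)$ is convex, and so is its perspective $y\mapsto1/h(1/y)$. Up to scaling, this increasing function is the inverse of $f$.

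Split each nonzero $nq_w$ into $\lceil\delta nq_w/\lambda\rceil$ equal parts, and raise any part below $\delta\lambda$ to $\delta\lambda$. This produces at most $(1+\delta)k$ parts $u_i\lambda$, with
$$u_i\in[\delta,1/\delta],\qquad\sum_iu_i\le(1+2\delta)k.\tag{11}$$
By Lemma 1(c) and (d), it suffices to allocate rates to the parts, giving equal parts equal rates.

Give part $i$ the rate $f(u_i)\bar r$. The tangent to $f$ at $1$ has slope in $[0,1]$, so $\sum_if(u_i)\le(1+2\delta)k$. The total rate is thus at most $(1+2\delta)b$, and the total of $v$ is at most $(1+2\delta+o(1))kv(\lambda,\bar r)$. Rescaling the rates and letting $\delta\to0$ proves (10). ∎

### C. Proof of Theorem 3

Here $\bar r\sim\lambda^2\log(1/\lambda)$. Lemma 4(b) with $j=1,2$ gives, locally uniformly in $u,\rho>0$,
$$v(u\lambda,\rho\bar r)\to F(u,\rho):=\frac{u^2}{\min\{2\rho,\ \rho+u^2\}}.$$
The claim for the uniform distribution is $F(1,1)=\frac12$. Put $u_1=\sqrt2-1$ and $c_1=u_1^2/2=\frac32-\sqrt2$.

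For the upper bound, use the parts in (11) with $\rho_i=u_i$. The function $u/(1+u)-u/2$ has maximum $c_1$, attained at $u_1$. So $F(u,u)\le u/2+c_1$ for all $u$, and the total of $v$ is at most $(\frac12+c_1+O(\delta))k$.

For the lower bound, let $\lfloor\delta k\rfloor$ symbols have a common probability $u_2/k$, and let all others have probability $u_1/k$. Normalization determines $u_2$. The arithmetic–geometric mean inequality gives
$$F(u_2,\rho)+\frac\rho2\ge u_2,\qquad F(u_1,\rho)+\frac\rho2\ge\sqrt2\,u_1-\frac{u_1^2}2=u_1+c_1.$$
Up to $o(1)$, these inequalities hold with $v$ in place of $F$ for all $\rho$. Indeed, large $\rho$ is trivial, and small $\rho$ follows by monotonicity. Sum over the symbols, whose levels $u$ total $k$, and use $\sum_w\rho_w\le k$. This gives $\sum_wv\ge(\frac12+c_1-O(\delta))k$. Finally, $\frac12+c_1=2-\sqrt2$. ∎

### D. Proof of Theorem 4

(a) Fixed distributions give $n^{p/2}\Phi^*\ge S_p-o(1)$, because $v\ge\lambda$. When $k/(2b)^{p/2}\ge S_p$, we have $b/k\to0$. Lemma 4(a) then applies with $\lambda=n/k\gg d$, so $\tau^2\sim2\lambda d$. The uniform distribution thus gives $n^{p/2}\Phi\sim k/(2b)^{p/2}$.

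For the upper bound, give each symbol with $q_w>\delta$ the rate $H(nq_w)$, at total cost $o(b)$. Let $y$ be the mass of the other symbols, and divide the remaining budget among them in proportion to $q_w$. By Lemma 1(b) and Minkowski's inequality, their contribution to $n^{p/2}\Phi(q)$ is at most
$$\left(\delta^{1-2/p}+(1+o(1))\frac{y\,k^{2/p}}{2b}\right)^{p/2}.$$

The symbols with $q_w>\delta$ contribute $\sum(q_w(1-q_w))^{p/2}\le(1-y^{p/2})S_p$. To see this, complete them to a distribution by adding a near maximizer of $S_p$ scaled by $y$, and use $yx(1-yx)\ge yx(1-x)$. As $\delta\to0$, the total bound becomes a convex combination of $S_p$ and $k/(2b)^{p/2}$, up to a factor $1+o(1)$.

(b) Put $\zeta=b/n$ and $d=\log(1/\zeta)$, so that $d\sim\log(n/l)$ and $d\asymp\log n$. Let $\Psi(\lambda)=v(\lambda,\zeta\lambda)^{p/2}/\lambda$. The allocation $r_w=bq_w$ gives
$$\Phi^*\le n^{1-p}\sup_{0<\lambda\le n}\Psi(\lambda).$$
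There are three ranges of $\lambda$.

- If $|\log\lambda|\le\sqrt d$, put $x=h^{-1}(d/\lambda)$. Lemma 4(a) gives $\Psi(\lambda)\sim\zeta^{-p/2}d^{-1}h(x)^{1+p/2}x^{-p}$.
- If $\lambda>e^{\sqrt d}$, Lemma 1(b) gives $\Psi(\lambda)=O(n^{p/2-1}+\zeta^{-p/2}e^{-\sqrt d})$. This is $o(\zeta^{-p/2}/d)$ by the hypothesis on $l$.
- If $\lambda<e^{-\sqrt d}$, Lemma 1(a) gives $\Psi(\lambda)\le\zeta^{-p/2}\lambda^{p/2-1}\log^{p/2}(e+e/\lambda)=o(\zeta^{-p/2}/d)$.

Hence $\Phi^*\le(1+o(1))\kappa_pn^{1-p}\zeta^{-p/2}/d$. Let $x_p$ attain $\kappa_p$, and put $s=\lceil nh(x_p)/d\rceil$, which is eventually at most $k$. The uniform distribution on $s$ symbols has $\Phi\sim n^{1-p}\Psi(n/s)$, and so it attains the bound. ∎

## VII. Discussions

Within (1), no sequentially interactive protocol improves on Theorem 1 even by a constant factor, and one round of feedback suffices to attain it. Two ranges are not covered.

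First, we have not optimized $C_0$. The bounds in [1] need fewer terminals, and the exact risk for $m$ near $k/l$ remains open.

Second, some condition on $l$ is necessary. Take $p=2$, $n=\sqrt k$ and $l=\frac14\log_2k$. Rates proportional to $H(nq_w)$ give $\Phi^*=O(1)$, whereas Lemma 1 of [1] gives $mR\ge ck^{1/4}$ for large $m$. Exact constants for $l=O(\log nk)$ therefore require a different formula. That range includes the regime of the conjecture in [1], which we do not address.

## Appendix A. Proof of Lemma 1

(a) Time sharing gives concavity, and $U=N$ gives $g(\lambda,H(\lambda))=\lambda$. The geometric law maximizes entropy for a given mean, so $H(\lambda)\le\log(1+\lambda)+\lambda\log(1+1/\lambda)$. Both entropy bounds follow.

(b) Add independent Gaussian noise of variance $\lambda/(e^{2r}-1)$ to $N$. The mutual information is at most $r$, and the best linear estimate has error $\lambda e^{-2r}$. The second inequality is $e^{2r}-1\ge2r$.

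(c) The first claim follows from concavity. For the others, write $N'=N+N''$, with $N''\sim\mathrm{Poi}((t-1)\lambda)$ independent of $N$. If $U$ is generated from $N$, then $I(N';U)\le I(N;U)$ and $\mathbb E[N'\mid U]-\mathbb E[N\mid U]$ is constant. So $g(t\lambda,r)\ge g(\lambda,r)$. If $U$ is generated from $N'$, then $I(N;U)\le I(N';U)$ and $\mathbb E[N\mid U]=\mathbb E[N'\mid U]/t$. So $g(\lambda,r)\ge g(t\lambda,r)/t^2$.

(d) Describing $t$ independent summands separately gives $g(t\lambda,tr)\ge t\,g(\lambda,r)$. ∎

## Appendix B. Normalizing the Estimate in Section IV

Let $k'$ be the number of non-tiny symbols, and let $\eta=\sum_w\tilde\theta_w-1$. Subtract $\eta/k'$ from each non-tiny coordinate. If a coordinate of the result is negative, output $q$ instead.

The subtraction has $\ell^p$ norm $|\eta|\,(k')^{1/p-1}$. Up to the negligible terms already bounded, $\eta=\sum_w\bar Y_w$. Let $\sigma_*$ be the standard deviation of $\sum_wY_w$. Rosenthal's inequality gives
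$$\Big\|\sum_w\bar Y_w\Big\|_{L^{2p+2}}=O(\sigma_*m^{-1/2})+\mathrm{poly}\cdot m^{-3/4}.$$
It therefore suffices to show that $(k')^{1/p-1}\sigma_*=o((\Phi^*)^{1/p})$.

If there are no regular symbols, $\sum_wY_w$ is minus the centered frequency of the tiny set. Then $\sigma_*^2\le2kK^{-4}/n$, which suffices by (4).

Otherwise $k'>k_0\to\infty$. By Lemma 2(a), (b) and independence under $q$, distinct regular symbols satisfy $\mathbb E[Z_wZ_{w'}]=o(\sqrt{g_wg_{w'}})$. The likelihood ratio bound transfers this to $\theta$, so $\operatorname{Cov}(Y_w,Y_{w'})=o(\sigma_w\sigma_{w'})$. The sum over heavy symbols has variance at most $1/n$. Lemma 1(b) and $r_w\ge\epsilon bq_w$ give $\sigma_w=O(n^{-1/2})$. Hence
$$\sigma_*\le n^{-1/2}+O\big((n^{-1/2}\|\sigma\|_1)^{1/2}\big)+o(\|\sigma\|_1).$$
Now $(k')^{1/p-1}\|\sigma\|_1\le\|\sigma\|_p=O((\Phi^*)^{1/p})$. By (4), $(k')^{1/p-1}n^{-1/2}=o((\Phi^*)^{1/p})$, using $k\ge k'\to\infty$ when $p=1$. This proves the required bound.

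Finally, non-tiny symbols have $\theta_w\ge K^{-4}/2$, while the biases and the tiny symbols contribute at most $\mathrm{poly}\cdot m^{-1/3}$ to any coordinate. By Markov's inequality, a negative coordinate occurs with probability at most $(\mathrm{poly}/\sqrt m)^{2p}$. Its contribution to the risk is negligible. ∎
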